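# The Energy of the Sparse Fourier Transform: Fundamental Limits and a Matching Circuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many *bit-meters* must a circuit spend to recover a $k$-sparse vector of length $n$ from Fourier samples? Li, Bakshi and Grover saved decoding energy by designing an encoding matrix whose rows are mostly local on the chip. A Fourier row is never local. We show that in the information-friction model, for $k=n^{1-\beta}$ and $k\log^6 n\le m\le n$ samples, the minimum energy is
$$k\sqrt{nk/m}+kn^{1/3}$$
up to logarithmic factors, in the worst case over the distribution of the non-zero values. Thus sample-optimal algorithms cannot beat a centralized layout, and extra samples help only until there are $kn^{1/3}$ of them. The energy can be made polynomially smaller than $n$ exactly when $k$ is polynomially smaller than $n^{2/3}$. The lower bound allows exact samples and free use of silence. It rests on showing that, to a sub-circuit that sends few bits, sparse interference looks like white noise.

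## I. Introduction

Compressive sensing is often applied where the measurements are dictated by physics. The main example is the sparse Fourier transform, in which a sparse spectrum is recovered from time samples. It can be computed with nearly $k$ samples and operations [1]–[3], and it has been built in silicon [4].

Energy also depends on how far data move. Thompson's area–time bounds give energy of order $n^{3/2}$ for the dense transform [5]. Grover's information-friction model [6] charges each bit for the distance it travels. Nearly matching energy bounds are now known for decoding error-correcting codes [7], [8].

Li, Bakshi and Grover [9] applied information friction to compressive sensing. In their model an output-node that hears nothing reports zero, which makes energy sub-linear in $n$ possible. They observe that a centralized decoder pays about $k\sqrt n$, and they reach $O(\sqrt{nk})$ with $m=\Theta(k)$ measurements by fitting the matrix to the layout. At polynomially small error probability, their general lower bound is of order $k\sqrt{n/m}$.

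That saving depends on the freedom to design the matrix. We therefore ask: *"What is the smallest decoding energy when the measurements must be Fourier samples?"*

We determine it up to logarithmic factors. The first term of the answer, $k\sqrt{nk/m}$, exceeds the bound of [9] by a factor $\sqrt k$. The second, $kn^{1/3}$, is a floor that no number of samples removes, even though a sample that stays silent costs nothing. We know of no earlier energy bounds specific to the sparse transform.

The closest lower-bound technique is that of Braverman et al. [10], who show that detecting a weak signal under independent Gaussian noise takes much communication. Their argument uses the independence of the samples. Our samples are noiseless, and up to $n$ of them share about $k$ degrees of freedom. Bridging this difference is the main technical step.

Section II gives the model and Section III the results. Section IV explains the ideas, and Section V describes the circuit. The proofs are in Appendices A and B.

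## II. Background and Definitions

Fix $\beta\in(0,1)$ and put $k=n^{1-\beta}$, $p=k/n$ and $\ell=\ln n$. Throughout, $n$ is sufficiently large. The letter $C$ denotes constants depending only on the fixed parameters, and $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\ell$.

### A. Compressive Sensing with Fourier Samples

**Definition 1 (Sparsity Model).** The input vector $X\in\mathbb C^n$ has i.i.d. entries. Their law is *admissible* if
$$|X_j|\le1,\qquad \Pr[X_j\ne0]\le p,\qquad \Pr[|X_j|\ge 1/2]\ge p/2.$$

This follows the probabilistic model of [9]. We take complex entries, as is usual for Fourier transforms, and the last condition fixes the scale.

**Definition 2 (Samples, Success).** Let $\omega_n=e^{2\pi i/n}$, $F=(\omega_n^{tj})_{0\le t,j<n}$ and $Y=FX$. The entries of $Y$ are the *samples*. Fix $1\le q\le\infty$ and a precision $8\le Q=O(\ell)$. Decoding *succeeds* if $\|\hat X-X\|_q\le2^{-Q}\|X\|_q$.

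We use the restricted isometry theorem in the following form [11, Theorem 12.31].

**Fact 1.** Let $G$ be an $N\times N$ matrix with entries of modulus one and $GG^*=NI$. Let $\Phi$ consist of $w\ge C\delta^{-2}s\ln^4N$ independent uniformly chosen rows of $G$, where $0<\delta<1$. With probability at least $1-N^{-\ln^3N}$, every $s$-sparse $x$ satisfies $\big|\,w^{-1}\|\Phi x\|_2^2-\|x\|_2^2\,\big|\le\delta\|x\|_2^2$.

### B. Implementation Model

**Definition 3 (Decoding Circuit).** Fix $C_0\ge2$. A circuit has at most $n^{C_0}$ nodes in the plane, at pairwise distance at least $1$. At most $m$ of them are *input-nodes*, each holding a different sample exactly. Another $n$ are *output-nodes*, one for each $\hat X_j$. The designer chooses the samples and all positions in advance.

The circuit runs for at most $n^{C_0}$ rounds. In each round, each node sends one bit or nothing to each other node. A node's actions and output are arbitrary measurable functions of its sample, if it has one, and of the bits it received earlier, including their times and senders.

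**Definition 4 (Bit-meters).** The energy $\mu$ of a run is the sum, over all bits sent, of the distance from sender to receiver. Let $\mu^*(n,k,m)$ be the infimum of all $E$ such that, for every admissible law, some circuit succeeds with $\mu\le E$ with probability at least $1/2$.

The bound on the number of rounds is our addition to [9]. Without it, the timing of a single bit could carry an arbitrarily long message. Our lower bound permits every use of timing within this bound. Our circuit uses silence only to declare zeros.

## III. Main Results

**Theorem 1 (Lower Bound).** There is an admissible law such that, for every $k\le m\le n$ and every circuit,
$$\Pr\Big[\text{success and }\ \mu\le\ell^{-12}\max\big\{k\sqrt{nk/m},\ kn^{1/3}\big\}\Big]=o(1).$$
The same holds when $F$ is any $n\times n$ matrix with entries of modulus one and $FF^*=nI$.

The $o(1)$ is uniform over circuits, so the theorem also covers randomized circuits and expected energy. The last sentence includes Walsh–Hadamard and multidimensional Fourier matrices.

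**Corollary 1 (Few Samples).** With $\tilde O(k)$ samples, as in [1]–[3], every layout and decoder needs $\tilde\Omega(k\sqrt n)$ bit-meters for this law.

**Theorem 2 (Upper Bound).** Let $n$ be a power of two and $k\ell^6\le m\le n$. There is one deterministic circuit on the square lattice which, for every admissible law, has the following properties with probability $1-n^{-\omega(1)}$:

1. Decoding succeeds.
2. Every node receives $\tilde O(1)$ bits.
3. The bit-meters satisfy $\mu=\tilde O\big(k\sqrt{nk/m}+kn^{1/3}\big)$.

**Corollary 2 (Tight Bound).** Under the assumptions of Theorem 2,
$$\mu^*(n,k,m)=\tilde\Theta\big(k\sqrt{nk/m}+kn^{1/3}\big).$$
In particular, when all samples are available,
$$\mu^*(n,k,n)=\tilde\Theta\big(k^{3/2}+kn^{1/3}\big).$$
This is $n^{1-\Omega(1)}$ if and only if $\beta>1/3$. Reaching it requires $\tilde\Omega(\min\{n,kn^{1/3}\})$ samples.

The lower bound is for one explicit law, and we do not claim it for every law. The powers of $\ell$ have not been optimized.

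## IV. Main Ideas

### A. Lower Bound

As in the stencil arguments of [6], [9], cut the circuit into cells of side $L$. If the energy is well below $kL$, far fewer than $k$ bits cross cell boundaries. Most cells must then find their own non-zero entries almost unaided.

Every sample in a cell carries interference of power about $k$ from the whole spectrum. If the interference were white noise, the cell would need about $k$ samples and $k$ bits of communication. Since there are at least about $n/L^2$ cells, this would give
$$\min\{m,\mu\}\gtrsim kn/L^2 .$$
Taking $L\approx\mu/k$ yields both terms of Theorem 1.

The interference is not white noise. A cell may hold far more than $k$ samples, and together they determine $X$. However, a transcript tests only whether the samples lie in a *rectangle*, that is, a product of measurable subsets of $\mathbb C$. We compare the interference with white noise on rectangles, in two steps.

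1. A sparse Gaussian layer hides a polynomially small amount of white noise (Lemma 2).
2. Given white noise of level $\sigma$, another sparse layer of suitable amplitude doubles the level (Lemmas 3 and 4).

After $O(\ell)$ doublings the noise has power $k/\ell^{11}$. The comparison loses only a factor $1+o(1)$ and an exponentially small additive term. It therefore survives a union bound over everything the rest of the circuit could tell the cell.

### B. Upper Bound

A centralized decoder computes the spectrum once and sends $k$ values over distance $\sqrt n$. Instead, divide the chip into $r$ tiles and give each tile its own $\tilde O(k)$ samples. Delivery now costs about $k\sqrt{n/r}$.

Each tile computes only its own residue class of frequencies. The other classes cancel in running sums passed between neighbouring nodes, at cost $\tilde O(k)$ per tile. Balancing $rk$ against $k\sqrt{n/r}$ gives $r=n^{1/3}$.

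## V. Algorithm Description

The arithmetic combines aliasing, as in [2], [3], with a pruned FFT [12]. The saving comes from replicating and placing these computations.

### A. Choice of Samples and Layout

Let $K$ be the least power of two with $K\ge k$. Put $N=n/K$, $s_0=\lceil\ell\rceil$ and $w=\lceil C\ell^5\rceil$. Let $r$ be the largest power of two with $r\le\min\{m/(wK),n^{1/3}\}$, and put $d=\min\{r,K\}$ and $B=K/d$.

Choose disjoint sets $\mathcal T_0,\dots,\mathcal T_{r-1}\subset\{0,\dots,N-1\}$ of size $w$ such that
$$\sum_{t\in\mathcal T_g}\Big|\sum_{a<N}x_a\omega_N^{at}\Big|^2\ge\tfrac12\|x\|_2^2\quad\text{for all $g$ and all $2s_0$-sparse }x.\tag{1}$$
Lemma 6 shows that this is possible.

Tile $g$ is a square of side $O(\sqrt{n/r})$. It contains the output-nodes $j\equiv g\pmod r$ and the $wK\le n/r$ samples $Y_{t+uN}$ with $t\in\mathcal T_g$ and $0\le u<K$. Its input-nodes lie along a snake-shaped lattice path inside a square of side $O(\sqrt{wK})$. The $d$ samples with the same $t$ and the same $u\bmod B$ are consecutive on the path. Tiles do not communicate.

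### B. Decoding Steps

Let $g_0=g\bmod d$. All numbers are sent as words of $O(\ell)$ bits.

*1) First Stage (Folding).* For each $t\in\mathcal T_g$ and $0\le v<B$, a running sum along $d$ consecutive nodes computes
$$U_{v,t}=\frac1d\sum_{u\equiv v\ (\mathrm{mod}\ B)}Y_{t+uN}\,\omega_K^{-ug_0}.$$

*2) Second Stage (Short Transforms).* For each $t$, the $B$ nodes holding these sums perform a radix-2 FFT. For each class $c=g_0+dc'$ with $0\le c'<B$, this gives
$$V_{c,t}=\frac1B\sum_{v<B}U_{v,t}\,\omega_B^{-vc'}=\frac1K\sum_{u<K}Y_{t+uN}\,\omega_K^{-uc}=\omega_n^{ct}\sum_{a<N}X_{c+aK}\,\omega_N^{at}.\tag{2}$$
The $w$ values for class $c$ are gathered at one of the nodes holding them.

*3) Third Stage (Delivery).* That node fits an $s_0$-sparse vector to (2) by least squares and rounds it. It sends each entry of modulus greater than $\eta=2^{-Q}/(4n)$ to the corresponding output-node, if that node lies in its own tile. An output-node that receives nothing reports zero.

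## Appendix A: Proofs of Lower Bound

Put
$$b=k/\ell^{11},\qquad h=b/\ell^4,\qquad \varepsilon=e^{-h\ell^2/2},\qquad\lambda=p/\ell^2 .$$
Let $W\in\mathbb C^n$ have density $\pi^{-n}e^{-\|y\|_2^2}$, independently of everything else, and let $\Gamma_\sigma$ be the law of $\sigma W$. Translates of rectangles are rectangles. Hence an inequality between measures that holds on all rectangles can be convolved with any positive measure.

We also use Markov's polynomial inequality: a polynomial $T$ of degree $D$ satisfies $\|T'\|_\infty\le D^2\|T\|_\infty$ on $[-1,1]$.

### A. Sparse Interference and White Noise

**Lemma 1 (Rectangles under White Noise).** Let $R=\prod_tR_t$ have positive measure, let $\|\Delta\|_\infty\le\alpha\sigma$, and put $P(x)=\Pr[\sigma W+x\Delta\in R]$. Let $\kappa=C\ell\alpha^2$ with $C$ large enough. Then $P$ extends to an entire function, and for real $x,\tau$ with $\alpha|\tau|\le1/2$,
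$$|P(x+i\tau)|\le P(x)\,\big(e/P(x)\big)^{\kappa\tau^2/2}.\tag{3}$$
If $\kappa\le1$, then also
$$P(1)\le\big(e/P(1)\big)^{\kappa}\sqrt{P(0)P(2)}.\tag{4}$$

*Proof.* By scaling and translating, take $\sigma=1$ and $x=0$. We have $P=\prod_tP_t$, where
$$P_t(z)=\mathbb E\big[1_{R_t}(W_t)\exp\big(2z\,\mathrm{Re}(\bar\Delta_tW_t)-z^2|\Delta_t|^2\big)\big]$$
is entire. Thus $P_t(i\tau)=\mathbb E[1_{R_t}e^{iag+a^2/2}]$, where $g$ is a standard real normal and $a=\sqrt2|\Delta_t|\tau\in[-1,1]$.

Let $\theta_t=1-P_t(0)$. If $\theta_t\ge1/2$, then $|P_t(i\tau)|\le P_t(0)e^{a^2\theta_t}$.

Otherwise write $P_t(i\tau)=1-\mathbb E[1_{R_t^c}e^{iag+a^2/2}]$. Splitting at $g^2=4\ell$ gives
$$\eta_t:=\mathbb E[1_{R_t^c}(1+g^2)]\le\min\{2,\ C\ell\theta_t+1/n\}.$$
Since $|e^{a^2/2}\cos(ag)-1|\le a^2(1+g^2)$, the real part of $P_t(i\tau)$ is within $a^2\eta_t$ of $P_t(0)$. The square of its imaginary part is at most $3a^2\eta_t$. Hence $|P_t(i\tau)|\le P_t(0)e^{Ca^2\eta_t}$. Multiplying over $t$ and using $\sum_t\theta_t\le\ln(1/P(0))$ proves (3).

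Let $u=\ln(e/P)$ on the real line. Letting $\tau\to0$ in (3) gives $u''\le\kappa u$. So $G(x)=u(1+x)+u(1-x)$ satisfies $G'(0)=0$ and $G''\le\kappa G$. By Grönwall's inequality, $G(1)\le G(0)\cosh\sqrt\kappa\le(1+\kappa)G(0)$, which is (4). ∎

The next proof uses truncated inclusion–exclusion, as in the proof that bounded independence fools rectangles [13].

**Lemma 2 (A Little Noise Is Free).** Let $D=\lceil b\ell^2\rceil$. Let $Z$ be a centered circular Gaussian vector with covariance $I+H$. Suppose that $H$ has zero diagonal and that every principal submatrix $H_U$ with $|U|\le D$ has operator norm at most $\ell^{-2}$. Then there is a positive measure $\Lambda$ of mass at most $1+1/n$ such that every rectangle satisfies
$$\Pr[Z\in R]\le(\Lambda*\Gamma_{n^{-5/2}})(R)+3e^{-2b}.$$

*Proof.* For $0\le z\le1$ let $Z^z=\sqrt z\,Z+\sqrt{1-z}\,W$, which has covariance $I+zH$. Put $P(z)=\Pr[Z^z\in R]$.

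*Step 1: few coordinates.* For $|U|\le D$, the density of $Z^z_U$ is
$$\gamma_z(y)=\pi^{-|U|}\det(I+zH_U)^{-1}\exp\big(-y^*(I+zH_U)^{-1}y\big).$$
This is analytic in $z$ on the complex disc $|z|\le\ell$. Diagonalizing $H_U$ shows that, on this disc,
$$|\gamma_z(y)|\le\prod_{t\in U}\frac{\exp(-|y_t|^2/(1+1/\ell))}{\pi(1-1/\ell)}.$$
For functions $|f_t|\le1$, let $G(z)=\int\gamma_z(y)\prod_{t\in U}f_t(y_t)\,dy$. Splitting each integral at $|y_t|^2=2\ell$ gives
$$|G(z)|\le\prod_{t\in U}\big(8\,\mathbb E|f_t(W_t)|+1/n\big)\qquad(|z|\le\ell).\tag{5}$$

Suppose that $u_1$ of the $f_t(W_t)$ have mean zero. The covariance is affine in $z$, so $\partial_z\gamma_z=\mathcal L\gamma_z$ for a second-order differential operator $\mathcal L$ with constant coefficients. Each term of $\mathcal L^j\gamma_0$ differentiates at most $2j$ factors of the product density $\gamma_0$. Hence $G^{(j)}(0)=0$ whenever $2j<u_1$. By the Schwarz lemma, the bound (5) improves by a factor $\ell^{-u_1/2}$ on $[0,1]$.

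*Step 2: polynomial approximation.* We claim that some real polynomial $T$ of degree at most $D$ satisfies $|P-T|\le e^{-2b}$ on $[0,1]$. Let $\theta_t=\Pr[W_t\notin R_t]$ and $\Theta=\sum_t\theta_t$.

Suppose first that $\Theta<b\ell$. Put
$$S_j(z)=\sum_{|U|=j}\Pr[Z^z_t\notin R_t\text{ for all }t\in U].$$
For $j\le D$, (5) extends $S_j$ to $|z|\le\ell$ with $|S_j|\le(9b\ell)^j/j!$. By Bonferroni's inequalities, $P$ is within $S_D\le(9e/\ell)^D$ of $\sum_{j<D}(-1)^jS_j$ on $[0,1]$. This sum is bounded by $e^{9b\ell}$ on the disc, so on $[0,1]$ it is within $e^{9b\ell}\ell^{-D}$ of its Taylor polynomial of degree $D$. The two errors total less than $e^{-2b}$.

Suppose next that $\Theta\ge b\ell$. Let $f_t=1_{R_t^c}-\theta_t$ and $\nu=2\lceil b\rceil$. On $R$ we have $\sum_tf_t=-\Theta$, so
$$P(z)\le\Theta^{-\nu}\,\mathbb E\Big(\sum_tf_t(Z_t^z)\Big)^{\nu}.$$
Expand the power, and group the terms by the partition of the $\nu$ factors according to equal indices. We have $\mathbb E|f_t|^j\le2\theta_t$ for $j\ge1$. By Step 1, a partition with $u$ blocks, $u_1$ of them singletons, contributes at most $\ell^{-u_1/2}(17\Theta)^u$ to the expectation. There are at most $2^\nu\nu^{\nu-u}$ partitions with $u$ blocks. Since $\nu-u\ge(\nu-u_1)/2$ and $\nu/\Theta\le3/\ell$, we get
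$$P(z)\le\nu\,(C/\sqrt\ell)^\nu\le e^{-2b}.$$
So $T=0$ works in this case.

*Step 3: extrapolation.* On $[0,1]$ we have $\|T'\|_\infty\le2D^2\|T\|_\infty$. Hence $|T|\ge\|T\|_\infty/2$ on an interval of length $1/(4D^2)$. With $\delta=n^{-5}$, it follows that $\|T\|_\infty\le16D^2\int_0^{1-\delta}|T|$, and so
$$T(1)\le T(1-\delta)+32D^4\delta\int_0^{1-\delta}|T|.$$
Therefore
$$P(1)\le P(1-\delta)+\frac1n\int_0^{1-\delta}P(z)\,dz+3e^{-2b}.$$
For every $z\le1-\delta$, the law of $Z^z$ has $\Gamma_{\sqrt\delta}$ as a convolution factor. This gives $\Lambda$, which does not depend on $R$. ∎

Let $\upsilon$ be the uniform law on $[-1,1]$, and let $\rho_0=(1-\lambda)\delta_0+\lambda\upsilon$. We match the moments of $\rho_0$ by a Legendre correction, a device also used in [14].

**Lemma 3 (Moment Matching).** Let $D'=\lceil20\ell\rceil$ and $\varsigma^2=\lambda/(D'+1)^6$. There is a probability measure $\rho'$ on $[-1,1]$ such that $\rho_1=\rho'*\mathcal N(0,\varsigma^2)$ has the same moments as $\rho_0$ up to order $D'$.

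*Proof.* For polynomials of degree at most $D'$ put $\psi(T)=\int(e^{-\varsigma^2\partial^2/2}T-T)\,d\rho_0$. Markov's polynomial inequality gives $|\psi(T)|\le\varsigma^2D'^4\|T\|_\infty$, and $\psi(1)=0$.

Let $\mathcal P_j$ be the Legendre polynomials, so that $|\mathcal P_j|\le1$ on $[-1,1]$ and $\int\mathcal P_j^2\,d\upsilon=1/(2j+1)$. The function
$$f=\sum_{j=1}^{D'}(2j+1)\psi(\mathcal P_j)\mathcal P_j$$
satisfies $|f|\le\lambda$ and $\int Tf\,d\upsilon=\psi(T)$. So $\rho'=\rho_0+f\upsilon$ is a probability measure with $\int T\,d\rho'=\int e^{-\varsigma^2\partial^2/2}T\,d\rho_0$. Gaussian convolution acts on polynomials as $e^{\varsigma^2\partial^2/2}$, which proves the claim. ∎

A *layer* is a vector $\zeta\in\mathbb C^n$ whose $2n$ real coordinates are i.i.d. with law $\rho_0$.

**Lemma 4 (Noise Doubling).** Let $\zeta$ be a layer and $\alpha=1/(\ell\sqrt b)$. For each $\sigma>0$ there is a positive measure $\Lambda$ of mass at most $1+1/n$ such that every rectangle satisfies
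$$\Pr[\sigma W+\alpha\sigma F\zeta\in R]\le(\Lambda*\Gamma_{2\sigma})(R)+e^{-2b}.$$

*Proof.* One real coordinate of $\zeta$ moves the samples in a direction $\Delta$ with $\|\Delta\|_\infty=\alpha\sigma$. For an arbitrary rectangle, let $P$ be as in Lemma 1. (For a null rectangle $P\equiv0$.) Here $\kappa=C/(b\ell)$, so (3) gives
$$|P(x+i\tau)|\le e\,\big(P(x)+e^{-2b}\big)\qquad(|\tau|\le5).$$
Let $\gamma=\mathcal N(0,1)$. The mean value property on unit discs yields
$$P^*:=\max_{|z|\le4}|P(z)|\le C\Big(\int P\,d\gamma+e^{-2b}\Big).$$

Let $T$ be the Taylor polynomial of $P$ at $0$ of degree $D'$. Its $j$-th coefficient has modulus at most $P^*4^{-j}$. Hence $|P-T|\le2P^*(|x|/4)^{D'+1}$ for $|x|\le2$. For $|x|\ge2$ we have $T-P\le|T|\le2P^*(|x|/2)^{D'+1}$. The $L^{D'+1}(\rho_1)$ norm of $x$ is at most $1+\varsigma\sqrt{D'+1}\le3/2$. Since $\int T\,d\rho_0=\int T\,d\rho_1$, we obtain
$$\int P\,d\rho_0\le\int P\,d\rho_1+4P^*(3/4)^{D'}\le\int P\,d\rho_2+n^{-4}e^{-2b},$$
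where $\rho_2=\rho_1+n^{-4}\gamma$.

Now replace $\rho_0$ by $\rho_2$ in the $2n$ coordinates, one at a time. At each step the other coordinates only translate $R$. The final mass is $(1+n^{-4})^{2n}\le1+1/n$, and the additive errors total less than $e^{-2b}$.

The measure $\rho_2$ has $\mathcal N(0,\varsigma^2)$ as a convolution factor. Since $FF^*=nI$, the map $\alpha\sigma F$ turns these $2n$ factors into white noise of variance
$$2n\alpha^2\varsigma^2\sigma^2=\frac{2\ell^7}{(D'+1)^6}\,\sigma^2\ge3\sigma^2 .$$
Together with $\sigma W$, this supplies the factor $\Gamma_{2\sigma}$. ∎

### B. The Hard Law

Let $X=\chi+\xi$, with all the following ingredients independent. Each $\chi_j$ equals $3/4$ or $-3/4$ with probability $p/4$ each, and is zero otherwise. The interference is
$$\xi=\frac1\ell\sum_{i=1}^{N_0}g_i\mathbf e_{j_i}+\frac1\ell\sum_{a=1}^{a_0}2^{-a}\zeta^{(a)},\qquad a_0=\lceil3\log_2n\rceil .$$
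Here $N_0$ is Poisson with mean $k/4$, the $j_i$ are uniform indices, the $g_i$ are standard complex Gaussians, and the $\zeta^{(a)}$ are layers.

By Poisson splitting the entries of $X$ are i.i.d., and $\Pr[X_j\ne0]\le(3/4+o(1))p$. With probability $1-o(1)$, no index occurs more than $\lceil2/\beta\rceil$ times among the $j_i$ and all $|g_i|\le2\sqrt\ell$, so that $\|\xi\|_\infty\le1/8$.

The law of Theorem 1 is obtained by replacing $\xi_j$ with zero whenever $|\xi_j|>1/8$. It is admissible. The replacement changes $X$ with probability $o(1)$, so we analyze the unmodified vector.

Given $N_0$ and the $j_i$, the first sum contributes to $F\xi$ a circular Gaussian vector with covariance $\ell^{-2}N_0(I+H)$, where $H$ has zero diagonal. Apply Fact 1 to $F^*$ with $s=D$ and $\delta=\ell^{-2}$. It requires only $O(k/\ell)$ rows. Hence, with probability $1-o(1)$, we have $N_0\ge k/8$ and $H$ satisfies the hypothesis of Lemma 2. From now on we condition on such $N_0,j_1,\dots,j_{N_0}$.

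Let $\sigma_a=2^{-a}\sqrt b$. Then $\sigma_{a_0}\le n^{-5/2}$, and layer $a$ has amplitude $\alpha\sigma_a$, with $\alpha$ as in Lemma 4. Apply Lemma 2, scaled by $\sqrt{N_0}/\ell\ge1$, and then Lemma 4 for $a=a_0,\dots,1$. This gives a probability measure $\Omega=\Lambda*\Gamma_{\sqrt b}$ with
$$\Pr[F\xi\in R]\le(1+o(1))\,\Omega(R)+C\ell e^{-2b}\quad\text{for every rectangle }R.\tag{6}$$

**Definition 5 (Simple Map).** A finite-valued measurable map $\phi$ on $\mathbb C^n$ is *simple* if it depends on at most $2h$ coordinates, or if it is constant on each part of a partition into at most $1/\varepsilon$ rectangles.

**Lemma 5 (Limits of Simple Maps).** Let $\phi$ be simple, and let $P_v$ be the law of $\phi(v+F\xi)$. The following hold uniformly in $\phi$ and $v$.

(a) If $\|\Delta\|_\infty\le2$, then $P_v$ and $P_{v+\Delta}$ have total variation distance $o(1)$.

(b) Let $1\le s\le h$. If $\|\Delta_i\|_\infty^2\le16s\ell$ for $i=1,\dots,N_1$, and the sets $B_i$ are disjoint, then
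$$\sum_iP_{v+\Delta_i}(B_i)\le e^{Cs}\sqrt{N_1}+3N_1\varepsilon .$$

*Proof.* We construct probability laws $P'_v$ such that, for all sets $B$ and all $\|\Delta\|_\infty^2\le h\ell^2$,
$$P_v(B)\le(1+o(1))P'_v(B)+\varepsilon,\tag{7}$$
$$P'_{v+\Delta}(B)\le e^{C\|\Delta\|_\infty^2/\ell}\sqrt{P'_v(B)\,P'_{v+2\Delta}(B)}+\varepsilon.\tag{8}$$

Suppose $\phi$ depends on a set $U$ of at most $2h$ coordinates. Take $P'_v=P_v$. The Gaussian part of $(F\xi)_U$ has covariance at least $bI$, so it contains an independent summand $\sqrt b\,W_U$. The density $f$ of this summand satisfies
$$f(y-\Delta_U)=e^{\|\Delta_U\|_2^2/b}\sqrt{f(y)f(y-2\Delta_U)}.$$
Cauchy–Schwarz gives (8).

In the rectangle case, let $P'_v$ be the law of $\phi(v+y)$ with $y\sim\Omega$. Summing (6) gives (7). For (8), first fix the translation drawn from $\Lambda$. Apply (4), with $\kappa=C\ell\|\Delta\|_\infty^2/b\le1$, to each rectangle of the partition on which $\phi\in B$. Rectangles with $P(1)<\varepsilon^2$ contribute at most $\varepsilon$ in total. For the others, the factor in (4) is at most $e^{\kappa(1+h\ell^2)}\le e^{C\|\Delta\|_\infty^2/\ell}$. Now sum over the rectangles and integrate over $\Lambda$, using Cauchy–Schwarz.

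For (a), note that (7) makes $P_v$ and $P'_v$ close in total variation. Put $x=P'_v(B)$ and $x'=P'_{v+\Delta}(B)$. Apply (8) with $\Delta/2$ to $B$ and its complement, and add. This gives
$$\sqrt{xx'}+\sqrt{(1-x)(1-x')}\ge1-o(1),$$
so $|x-x'|=o(1)$.

For (b), (7) and (8) bound the $i$-th term by $e^{Cs}\sqrt{P'_v(B_i)}+3\varepsilon$. Sum, using $\sum_iP'_v(B_i)\le1$ and Cauchy–Schwarz. ∎

### C. Proof of Theorem 1

Put
$$M=\min\{m,kn^{1/3}\},\qquad E=\ell^{-12}k\sqrt{nk/M},\qquad L^2=\frac{nk}{M\ell^{16}}.$$
Then $E$ is the budget in the theorem, $E/L=k/\ell^4$, and $n^{2/3}\ell^{-16}\le L^2\le n\ell^{-16}$.

*Partition.* Overlay a uniformly shifted square grid of side $L$. A bit sent over distance $x$ has its endpoints in different cells with probability at most $2x/L$. By Markov's inequality and averaging, we can fix a shift for which
$$\Pr[\mu\le E\text{ and more than }k/\ell^3\text{ bits pass between cells}]\le2/\ell .$$
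A cell contains at most $2L^2$ nodes. Merge cells greedily into *groups*, each with between $L^2$ and $4L^2$ output-nodes. Groups need not be connected.

If $m\le kn^{1/3}$, call a group *heavy* when it has more than $h$ input-nodes. If $m>kn^{1/3}$, call it heavy when its nodes send more than $h$ bits in the run; in this case $E\le M$. Every bit costs at least $1$. In both cases, therefore, a run with $\mu\le E$ has at most $M/h$ heavy groups. They contain at most $4L^2M/h=4n/\ell$ output-nodes.

Round each $\hat X_j$ to a nearest point $\hat\chi_j\in\{0,\pm3/4\}$, and call $j$ *wrong* if $\hat\chi_j\ne\chi_j$. With probability $1-o(1)$, we have $\|\xi\|_\infty\le1/8$ and $X$ has at most $k$ non-zero entries. A wrong index then has $|\hat X_j-X_j|\ge1/4$. Since $Q\ge8$, success implies that at most $k/64$ indices are wrong.

Call a run *cheap* if:

- the heavy groups contain at most $4n/\ell$ output-nodes;
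- at most $k/\ell^3$ bits pass between groups;
- at most $k/64$ indices are wrong.

The reduction so far is made before conditioning on $N_0$ and the $j_i$. It remains to show that, under that conditioning, a run is cheap with probability $o(1)$.

*Simulating one group.* Let $G$ be a group with output indices $J$. Let $\pi$ be a list of bits entering $G$, with their rounds, senders and receivers. Run the nodes of $G$ on samples $y$ with incoming list $\pi$. Define $\phi_{G,\pi}(y)$ to be the symbol "heavy" if $G$ is heavy in this run, and $\hat\chi_J$ otherwise.

If $m\le kn^{1/3}$, this map depends on at most $h$ coordinates.

Otherwise, order the bits sent by nodes of $G$ by round, sender and receiver. Record the first $\lfloor h\rfloor+1$ of them, or all if there are fewer. The record determines $\phi_{G,\pi}$, and there are at most $e^{Ch\ell}$ records. A given record occurs exactly when each node, fed with that record and with $\pi$, sends and stays silent as the record prescribes, up to the point of truncation if there is one. Each node's condition involves at most one sample, so the set of such $y$ is a rectangle.

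Thus every $\phi_{G,\pi}$ is simple, and so is every pair of these maps.

Let $s_G$ be the number of non-zero entries of $\chi_J$. We distinguish two cases.

*Case 1: $pL^2\ge\ell^2$.* By Chernoff's bound, with probability $1-o(1)$ all groups satisfy $p|J|/4\le s_G\le p|J|$. Then $\ell^2/4\le s_G\le h$ and $\sum_Gs_G\ge k/4$.

In a cheap run, heavy groups contribute at most $4k/\ell$ to this sum. Groups receiving more than $s_G/\ell$ outside bits contribute at most $k/\ell^2$. Groups with more than $s_G/4$ wrong indices contribute at most $k/16$. So some group is of none of these three kinds. Call it *good*.

Fix $G$. Condition on $\chi$ outside $J$ and on a value $s_G=s$ in the above range. Then $\chi_J$ is uniform on $2^s\binom{|J|}{s}\ge p^{-s}$ patterns. Extend $\chi_J$ by zeros, and call it *flat* if $\|F\chi_J\|_\infty^2\le16s\ell$. By Hoeffding's inequality for the random signs, it is flat except with probability $4n^{-3}$.

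If $G$ is good, then $\chi_J$ is obtained from $\phi_{G,\pi}(Y)$ by overwriting at most $s/4$ entries, for some list $\pi$ of at most $s/\ell$ bits. There are at most $e^{Cs}$ such lists and at most $e^{Cs}p^{-s/4}$ ways to overwrite. Each fixed choice gives a simple map. By Lemma 5(b), the probability that $\chi_J$ is flat and equals the value of this map is at most $e^{Cs}p^{s/2}+3\varepsilon$. Therefore
$$\Pr[G\text{ is good}]\le4n^{-3}+e^{Cs}p^{s/4}+e^{Cs\ell}\varepsilon=O(n^{-3}),$$
where we used $p=n^{-\beta}$ and $\ell^2/4\le s\le h$. A union bound over at most $n$ groups finishes this case.

*Case 2: $pL^2<\ell^2$.* Here the heavy groups might be exactly those that contain non-zero entries, so a different argument is needed. Let $I_j=1[\chi_j\ne0]$. With probability $1-o(1)$, all $s_G\le8\ell^2$ and $k/4\le\sum_jI_j\le k$.

For $j$ in group $G$, let $A_j=1$ if $\phi_{G,\emptyset}(Y)$ is "heavy" or has a non-zero $j$-th entry, and let $A_j=0$ otherwise. Put
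$$S=\sum_j(I_j-p/2)A_j .$$

In a cheap run, at most $k/\ell^3$ groups receive an outside bit. They contain at most $4n/\ell$ output-nodes and at most $8k/\ell$ non-zero entries of $\chi$. In every other group, the simulation with $\pi=\emptyset$ is the actual run. Hence
$$\sum_jA_j\le\frac{8n}\ell+2k=o(n),\qquad\sum_jI_jA_j\ge\frac k4-\frac{8k}\ell-\frac k{64},$$
and so $S\ge k/8$.

On the other hand, for $i\ne j$ the product $A_iA_j$ is a simple map of $Y$. By Lemma 5(a), $\mathbb E[A_iA_j\mid\chi]$ changes by $o(1)$, uniformly, when $\chi_i$ and $\chi_j$ are set to zero. The resulting quantity is independent of $(I_i,I_j)$. Consequently
$$\big|\mathbb E[(I_i-p/2)(I_j-p/2)A_iA_j]\big|\le o(1)\,\mathbb E|I_i-p/2|\;\mathbb E|I_j-p/2|=o(p^2).$$
The diagonal terms of $\mathbb ES^2$ total at most $k$. So $\mathbb ES^2=o(k^2)$ and $\Pr[S\ge k/8]=o(1)$.

In both cases a cheap run has probability $o(1)$. The only properties of $F$ that we used are $|F_{tj}|=1$ and $FF^*=nI$. This proves Theorem 1, and Corollary 1 is the case $m=\tilde O(k)$. ∎

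## Appendix B: Proofs of Upper Bound

**Lemma 6 (Choice of Offsets).** Disjoint sets $\mathcal T_g$ satisfying (1) exist.

*Proof.* Since $rw\le m/K\le N$, we can choose $r$ disjoint $w$-sets uniformly at random. Each is marginally a uniform $w$-set. Such a set can be generated by making $w$ independent draws and then padding the distinct values at random.

Apply Fact 1 with $\delta=1/2$ and $s=2s_0$. Except with probability $N^{-\ln^3N}$, the average of $|\sum_ax_a\omega_N^{at}|^2$ over the draws is at least $\|x\|_2^2/2$ for all $2s_0$-sparse $x$. The sum over the padded set is at least this average. Since $N\ge n^\beta/2$, a union bound over the $r$ sets completes the proof. ∎

### Proof of Theorem 2 and Corollary 2

The circuit uses $rwK\le m$ distinct samples and $O(d\ell+\ell^2)$ rounds. Each node receives $O(w+\ell)$ words.

*Correctness.* Since $Np\le1$, the probability that some class modulo $K$ has more than $s_0$ non-zero entries is at most $K/s_0!=n^{-\omega(1)}$. The probability that $\|X\|_\infty<1/2$ is at most $e^{-k/2}$. Assume that neither event occurs.

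The first two stages are linear computations with polynomially bounded values and error amplification. Words of $O(\ell)$ bits therefore give each $V_{c,t}$ to within $\eta/n$. The least-squares fit has residual no larger than that of the true vector. By (1), its distance from the true vector is at most $2\sqrt{2w}\,\eta/n$. So every entry is within $\eta$ of the truth after rounding.

It follows that only truly non-zero entries are delivered, and that every output is within $2\eta$ of $X_j$. Hence
$$\|\hat X-X\|_q\le2n\eta=2^{-Q}/2\le2^{-Q}\|X\|_q .$$

*Bit-meters.* Summing over all tiles, and using $rB=\max\{r,K\}$, gives the following counts.

| Stage | Words | Distance per word |
|---|---|---|
| Folding | at most $rwK$ | $1$ |
| Short transforms | $O(w\ell\max\{r,K\})$ | $O(\sqrt{wK})$ |
| Delivery | at most $s_0K$ | $O(\sqrt{n/r})$ |

Therefore
$$\mu=\tilde O\big(rk+k^{3/2}+k\sqrt{n/r}\big).$$
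We have $rk\le kn^{1/3}$, and $k^{3/2}\le k\sqrt{nk/m}$ because $m\le n$. By the choice of $r$, the last term is $\tilde O(k\sqrt{nk/m}+kn^{1/3})$. This proves Theorem 2, and Corollary 2 follows by combining it with Theorem 1. ∎
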